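# A One-Step Identity for Stochastic LQ Optimal Control: Short Proofs of the Stationary and Infinite-Horizon Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time linear system with additive i.i.d. disturbances of finite variance and arbitrary mean, and a nonnegative quadratic cost with positive definite input weight. Under stabilizability and detectability, Ou et al. (2023) show that the infinite-horizon optimal state–input trajectory converges in law to the unique solution of a stationary optimization problem, and they compute the minimum cost. Their proof uses polynomial chaos expansions and a theorem from stochastic dissipativity theory. We give a short proof under the same assumptions that needs neither. It rests on one completion of squares and one geometric series. The only control-theoretic result we quote is the classical existence theorem for the algebraic Riccati equation, which is already needed to state the theorem. The same identity yields the finite-horizon solution and an exact formula for the infinite-horizon excess cost of every admissible input.

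## 1. Introduction

Completion of squares is one of the oldest tools for the stochastic Linear–Quadratic Regulator (LQR), see Åström (1970). Affine terms, such as those caused by disturbances with nonzero mean, are treated by Singh & Pal (2017) and Barratt & Boyd (2022), among others. On an infinite horizon the accumulated cost is typically infinite, so inputs are compared by the overtaking criterion (Leizarowitz, 1987; Carlson et al., 1991). Alternatively, one may minimize the cost of a single stage over all stationary state–input distributions. This viewpoint goes back to Manne (1960). See Hernández-Lerma & Lasserre (1996) for general state spaces and Kamgarpour & Summers (2017) for the connection with Riccati inequalities.

The main theorem of Ou et al. (2023, Theorem 2) links these two viewpoints for non-Gaussian disturbances. It identifies the limit law of the infinite-horizon Optimal Control Problem (OCP) with the unique solution of the Stationary Optimization Problem (SOP). The proof solves the OCP by Polynomial Chaos Expansions (PCE). It then imports stationary optimality and uniqueness of the state law from the dissipativity analysis of Schießl et al. (2023b, Theorem 5.2), and obtains uniqueness of the input law by contradiction. The work closest to ours in method is Schießl et al. (2023a). For zero-mean Gaussian disturbances, it contains the one-step identity used below and proves overtaking optimality among inputs that keep the state bounded in mean square.

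The purpose of this paper is a direct proof of the theorem of Ou et al., including the infinite-horizon statements on which its formulation depends. We work under their hypotheses: i.i.d. square-integrable disturbances, weights $Q\succeq0$ and $R\succ0$, stabilizability, and detectability. The paper makes three contributions.

(i) We show that the cost of any stationary pair is a constant plus a square. The minimum cost and the uniqueness of the joint state–input law follow together, without a dissipativity theorem and without appeal to infinite-horizon optimality.

(ii) From the same identity we obtain the exact infinite-horizon excess cost of any adapted square-integrable input. This gives existence and uniqueness of the overtakingly optimal input, with no expansion and no boundedness restriction on competing trajectories.

(iii) We note that the stationary part of the proof needs only a stabilizing Riccati solution $P$ with $R+B^\top PB\succ0$.

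The individual tools are classical and are credited where they appear. The simplification lies in showing that they suffice.

Section 2 fixes the setting and proves the one-step identity. Section 3 deduces the finite-horizon solution, which is the other theorem of Ou et al. and is not needed later. Section 4 treats the infinite horizon, and Section 5 proves the main theorem. Section 6 gives an example and Section 7 concludes.

## 2. Preliminaries

We study the system

$$
X_{k+1}=AX_k+BU_k+EW_k,\qquad X_0=X_{\rm ini}, \tag{1}
$$

with states in $\mathbb R^{n_x}$, inputs in $\mathbb R^{n_u}$, and disturbances in $\mathbb R^{n_w}$. The $W_k\in\mathcal L^2$ are i.i.d., and the sequence $(W_k)$ is independent of $X_{\rm ini}\in\mathcal L^2$. We write $W$ for a further copy of the disturbance, $m:=\mathbb E[W]$ for its mean, and $\Sigma[W]$ for its covariance, which may be singular. The probability space is enlarged whenever an independent copy is required.

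An input sequence is *admissible* if each $U_k$ is square integrable and $\sigma(X_0,\dots,X_k)$-measurable. By induction, $X_k$ and $U_k$ are then square-integrable functions of $(X_{\rm ini},W_0,\dots,W_{k-1})$.

For random vectors we set $\langle Y,Z\rangle:=\mathbb E[Y^\top Z]$ and $\|Z\|^2:=\langle Z,Z\rangle$. For a symmetric matrix $H$, possibly indefinite, we write $\|Z\|_H^2:=\langle HZ,Z\rangle$. Random variables that agree almost surely are identified, and $\sim$ denotes equality in law. The Wasserstein distance $\mathcal W_2$ between two laws is the infimum of $\|Y-Z\|$ over all couplings $(Y,Z)$ of them. It vanishes exactly when the laws coincide.

### 2.1. Problem Statement

Let $Q\succeq0$, $Q_N\succeq0$, $R\succ0$, and $\ell(X,U):=\|X\|_Q^2+\|U\|_R^2$. The finite-horizon OCP is to minimize

$$
J_N(U):=\|X_N\|_{Q_N}^2+\sum_{k=0}^{N-1}\ell(X_k,U_k) \tag{2}
$$

over admissible inputs. For the infinite-horizon OCP we set $Q_N=0$ and use the following criterion.

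**Definition 1 (Overtaking optimality).** An admissible input $U'$ is *overtakingly optimal* if $\liminf_{N\to\infty}\big(J_N(U)-J_N(U')\big)\ge0$ for every admissible $U$.

**Definition 2 (Stationary pair).** A pair $(X,U)$ of square-integrable random vectors is *stationary* if $X\sim AX+BU+EW$, where $W$ is independent of $(X,U)$.

The SOP is

$$
\min\ \ell(X,U)\quad\text{over all stationary pairs }(X,U). \tag{3}
$$

Here $U$ need not be a function of $X$. Both the constraint and the cost depend only on the joint law of $(X,U)$.

A matrix $H$ is *Schur* if its eigenvalues lie in the open unit disc. In that case $\|H^j\|_2\le c\rho^j$ for some $c>0$ and $\rho\in(0,1)$, whether or not $H$ is diagonalizable.

**Assumption 1.** The pair $(A,B)$ is stabilizable and the pair $(A,Q^{1/2})$ is detectable. That is, $A+BK'$ and $A-LQ^{1/2}$ are Schur for some matrices $K'$ and $L$.

### 2.2. Recap: The Riccati Step for Affine Systems

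Let $P$ be symmetric with $M:=R+B^\top PB\succ0$, and let $G\in\mathbb R^{n_x\times n_w}$. The Riccati step $(P,G)\mapsto(P_+,G_+)$ and its gains are

$$
\begin{aligned}
K&:=-M^{-1}B^\top PA, & P_+&:=Q+A^\top PA-K^\top MK,\\
F&:=-M^{-1}B^\top(PE+G), & G_+&:=(A+BK)^\top(PE+G).
\end{aligned} \tag{4}
$$

Since $P_+=Q+K^\top RK+(A+BK)^\top P(A+BK)$, the step preserves $P\succeq0$. With $(P,G)$ we also associate

$$
\begin{aligned}
\Delta S&:=E^\top G+G^\top E-F^\top MF,\\
\gamma&:=\|W\|^2_{E^\top PE}+\|m\|^2_{\Delta S},\\
V(X)&:=\|X\|_P^2+2\langle Gm,X\rangle .
\end{aligned} \tag{5}
$$

The functional $V_+$ is defined in the same way from $(P_+,G_+)$.

We quote one classical result (Anderson & Moore, 1989; Lancaster & Rodman, 1995): *under Assumption 1, the equation $P_+=P$ has exactly one solution $P\succeq0$, and for this solution $\tilde A:=A+BK$ is Schur.* The equation $G_+=G$ then has the unique solution $G=(I-\tilde A^\top)^{-1}\tilde A^\top PE$. We call $(P,G)$ the *stationary solution* of (4). These are the matrices in which Ou et al. (2023) state their theorem.

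### 2.3. The One-Step Identity

The next lemma is the usual completion of squares with the mean of the disturbance carried along. For $m=0$, see Åström (1970, Chapter 8) and Schießl et al. (2023a, Lemma 4).

**Lemma 1 (One-step identity).** *Let $(P,G)$ be any pair as in (4). Let $X,U\in\mathcal L^2$, and let $W$ be independent of $(X,U)$. Then*

$$
\ell(X,U)+V(AX+BU+EW)=V_+(X)+\gamma+\|U-KX-Fm\|_M^2 . \tag{6}
$$

*Proof.* Put $Y:=AX+BU$ and $Z:=U-KX$. Then

$$
\begin{aligned}
V(Y+EW)&=\|Y\|_P^2+2\langle(PE+G)m,Y\rangle+V(EW),\\
\ell(X,U)+\|Y\|_P^2&=\|X\|_{P_+}^2+\|Z\|_M^2,\\
\langle(PE+G)m,Y\rangle&=\langle G_+m,X\rangle-\langle MFm,Z\rangle .
\end{aligned}
$$

The first line uses independence, the second uses $B^\top PA=-MK$, and the third uses $Y=(A+BK)X+BZ$. Hence the left side of (6) equals

$$
V_+(X)+\|Z\|_M^2-2\langle MFm,Z\rangle+V(EW).
$$

By (5) we have $V(EW)=\gamma+\|Fm\|_M^2$, which completes the square. ∎

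## 3. Stochastic LQR on a Finite Horizon

Iterate (4) from $(P_0,G_0):=(Q_N,0)$ to obtain $(P_j,G_j)$. Following the indexing of Ou et al. (2023), denote the quantities computed from $(P_j,G_j)$ by $M_j$, $K_{j+1}$, $F_{j+1}$, $\Delta S_j$, $\gamma_j$, and $V_j$. Put $S_N:=\sum_{j=0}^{N-1}(E^\top P_jE+\Delta S_j)$.

**Theorem 1 (Finite-horizon solution; Ou et al., 2023, Theorem 1).** *The only admissible minimizer of (2) is the feedback $U_k=K_{N-k}X_k+F_{N-k}m$. Its cost is*

$$
\|X_{\rm ini}\|_{P_N}^2+2m^\top G_N^\top\mathbb E[X_{\rm ini}]+\sum_{j=0}^{N-1}\operatorname{tr}\big(P_jE\Sigma[W]E^\top\big)+\|m\|_{S_N}^2 .
$$

*Proof.* Apply Lemma 1 at time $k$ with $(P_{N-k-1},G_{N-k-1})$ and sum over $k$. Since $V_0$ is the terminal cost,

$$
J_N(U)=V_N(X_{\rm ini})+\sum_{j=0}^{N-1}\gamma_j+\sum_{k=0}^{N-1}\|U_k-K_{N-k}X_k-F_{N-k}m\|^2_{M_{N-k-1}} .
$$

The last sum is nonnegative and vanishes only for the stated feedback, which is admissible. The cost follows from $\gamma_j=\operatorname{tr}(P_jE\Sigma[W]E^\top)+m^\top(E^\top P_jE+\Delta S_j)m$. ∎

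## 4. Stochastic LQR on an Infinite Horizon and Its Limit Law

From now on $(P,G)$ is the stationary solution of (4), so that $V_+=V$ in (6). Let $(X^\diamond,U^\diamond)$ be the trajectory of (1) under the admissible feedback

$$
U_k^\diamond=KX_k^\diamond+Fm. \tag{7}
$$

Solving the recursion gives

$$
X_k^\diamond=\tilde A^kX_{\rm ini}+\sum_{j=0}^{k-1}\tilde A^j(BFm+EW_{k-1-j}). \tag{8}
$$

Since $\tilde A$ is Schur, $\sup_k\|X_k^\diamond\|<\infty$.

### 4.1. The Optimal Input

**Lemma 2 (Exact excess cost).** *Let Assumption 1 hold. Let $U$ be an admissible input with state $X$, and put $\Delta X_k:=X_k-X_k^\diamond$ and $\Delta U_k:=U_k-U_k^\diamond$. Then*

$$
\lim_{N\to\infty}\big(J_N(U)-J_N(U^\diamond)\big)=\sum_{k=0}^\infty\ell(\Delta X_k,\Delta U_k)\in[0,\infty]. \tag{9}
$$

*In particular, $U^\diamond$ is the unique overtakingly optimal input.*

*Proof.* For $t\in\mathbb R$, apply (6) to the pair $(X_k^\diamond+t\Delta X_k,\,U_k^\diamond+t\Delta U_k)$, which is independent of $W_k$. Its successor state is $X_{k+1}^\diamond+t\Delta X_{k+1}$, and by (7) the square in (6) is a multiple of $t^2$. With $\Lambda_k:=PX_k^\diamond+Gm$, comparing the coefficients of $t$ gives

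$$
\langle QX_k^\diamond,\Delta X_k\rangle+\langle RU_k^\diamond,\Delta U_k\rangle=\langle\Lambda_k,\Delta X_k\rangle-\langle\Lambda_{k+1},\Delta X_{k+1}\rangle .
$$

Thus the cross terms telescope when $J_N(U)$ is expanded around $(X^\diamond,U^\diamond)$. Put $a_k:=\ell(\Delta X_k,\Delta U_k)^{1/2}$ and $s_N:=\sum_{k<N}a_k^2$. As $\Delta X_0=0$, we obtain

$$
J_N(U)-J_N(U^\diamond)=s_N-2\langle\Lambda_N,\Delta X_N\rangle , \tag{10}
$$

where $\|\Lambda_N\|$ is bounded by (8).

With $L$ from Assumption 1, write

$$
\Delta X_{k+1}=(A-LQ^{1/2})\Delta X_k+\big(LQ^{1/2}\Delta X_k+B\Delta U_k\big).
$$

The last bracket has norm at most $(\|L\|_2+\|BR^{-1/2}\|_2)\,a_k$, and $A-LQ^{1/2}$ is Schur. Hence there are $c>0$ and $\rho\in(0,1)$ such that

$$
\|\Delta X_N\|\le c\sum_{j=0}^{N-1}\rho^{j}a_{N-1-j}\qquad\text{for all }N.
$$

If $s_N$ is bounded, then $a_k\to0$ and so $\|\Delta X_N\|\to0$. If $s_N\to\infty$, the Cauchy–Schwarz inequality gives $\|\Delta X_N\|=O(\sqrt{s_N})$. In both cases (10) implies (9).

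Since $R\succ0$, the limit (9) is positive whenever $U\ne U^\diamond$. Therefore $U^\diamond$ satisfies Definition 1 and no other input does. ∎

For zero-mean Gaussian disturbances, a version of (10) and a similar distinction of two cases appear in Schießl et al. (2023a, Lemma 5 and Theorem 1). Their overtaking argument adapts Leizarowitz (1987). The bound on $\Delta X_N$ is the standard output-injection estimate for detectable systems, cf. Krichman et al. (2001). It is this bound that lets us admit competing trajectories that are unbounded in mean square.

### 4.2. Asymptotics of the Closed Loop

Define

$$
\bar X:=\sum_{j=0}^\infty\tilde A^j(BFm+EW_j),\qquad \bar U:=K\bar X+Fm, \tag{11}
$$

and let $\mu^\diamond$ be the joint law of $(\bar X,\bar U)$. The series converges absolutely in $\mathcal L^2$ because $\tilde A$ is Schur. Separating the mean gives the form used by Ou et al. (2023),

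$$
\bar X=(I-\tilde A)^{-1}(BF+E)m+\sum_{j=0}^\infty\tilde A^jE(W_j-m).
$$

The next proof uses the familiar reversal of the noise sequence, see Diaconis & Freedman (1999).

**Lemma 3 (Limit law).** *The pair $(\bar X,\bar U)$ is stationary. For every $X_{\rm ini}\in\mathcal L^2$, the law of $(X_k^\diamond,U_k^\diamond)$ converges to $\mu^\diamond$ in $\mathcal W_2$.*

*Proof.* Let $W$ be independent of $(W_j)_{j\ge0}$. Then

$$
A\bar X+B\bar U+EW=(BFm+EW)+\tilde A\bar X
$$

is the series (11) formed from $(W,W_0,W_1,\dots)$ in place of $(W_0,W_1,\dots)$. Hence it has the law of $\bar X$.

Reversing the order of $W_0,\dots,W_{k-1}$ in (8) does not change the law, so

$$
X_k^\diamond\sim\tilde A^kX_{\rm ini}+\sum_{j=0}^{k-1}\tilde A^j(BFm+EW_j).
$$

The right side tends to $\bar X$ in $\mathcal L^2$. Applying the affine map $x\mapsto(x,Kx+Fm)$ gives the claim. ∎

## 5. Optimal Stationary Solutions

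### 5.1. The Main Theorem

**Theorem 2 (Unique optimal stationary pair; Ou et al., 2023, Theorem 2).** *Let Assumption 1 hold.*

*(i) For every $X_{\rm ini}\in\mathcal L^2$, the infinite-horizon OCP has a unique overtakingly optimal trajectory, and its state–input law converges to $\mu^\diamond$ in $\mathcal W_2$.*

*(ii) A pair $(X,U)$ solves the SOP (3) if and only if its joint law is $\mu^\diamond$. The minimum cost is*

$$
\gamma=\|W\|_{E^\top PE}^2+\|\mathbb E[W]\|_{\Delta S}^2,\qquad \Delta S=E^\top G+G^\top E-F^\top(R+B^\top PB)F .
$$

*Proof.* Part (i) is the content of Lemmas 2 and 3.

For (ii), let $(X,U)$ be any stationary pair. The value of $V$ is finite and depends only on the law of its argument. The two $V$-terms in (6) therefore cancel, and

$$
\boxed{\ \ell(X,U)=\gamma+\|U-KX-Fm\|_M^2\ } \tag{12}
$$

Thus $\ell(X,U)\ge\gamma$, with equality exactly when $U=KX+Fm$. By Lemma 3, every pair with law $\mu^\diamond$ is stationary, and by (11) it attains equality. So these pairs are optimal and the minimum is $\gamma$.

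Conversely, let $(X,U)$ be optimal. Then $U=KX+Fm$, and stationarity reads $X\sim\tilde AX+BFm+EW$. Start the closed loop (7) from $X_{\rm ini}\sim X$. By induction, $(X_k^\diamond,U_k^\diamond)\sim(X,U)$ for every $k$. This constant sequence of laws converges to $\mu^\diamond$ by Lemma 3. Hence $(X,U)$ has law $\mu^\diamond$. ∎

### 5.2. Comparison with Earlier Proofs

The only other proof of Theorem 2 that we know is that of Ou et al. (2023), which relies on the dissipativity analysis of Schießl et al. (2023b). That analysis also uses a Riccati identity, but goes on to construct a time-varying storage function that is bounded below and strictly dissipative in the state. The construction (Lemmas 3.6–3.10 of the preprint) uses:

- a shift of coordinates;
- a stationary reference process supplied by Markov chain theory;
- an auxiliary matrix inequality and a Schur complement argument;
- a Lagrange multiplier for a deterministic steady-state problem.

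The nonlinear result of Schießl et al. (2023c, Theorem 3.6) does not avoid this work, since it assumes dissipativity.

None of these steps is needed above. The functional $-V$ is in general unbounded below, and (6) penalizes only the deviation from the feedback. The first defect is harmless because $V$ cancels on stationary pairs. The second is harmless because the stable closed loop has only one stationary law. The identity (12) also determines $U$ as a function of $X$, so the input law requires no separate argument. Part (ii) therefore uses only Lemmas 1 and 3. For part (i), Lemma 2 replaces the decomposition into infinitely many PCE subproblems.

The cancellation in (12) is an instance of complementary slackness in the linear programming approach to average-cost control (Manne, 1960; Hernández-Lerma & Lasserre, 1996). We borrow this idea, but use no duality or existence theorem from that theory.

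### 5.3. Relaxation of Assumptions

The proofs of Lemma 1, Lemma 3, and Theorem 2(ii) use the standing hypotheses on $(A,B,Q,R)$ only through three facts: $P_+=P$, $M\succ0$, and $\tilde A$ is Schur. They therefore also prove the following statement.

**Proposition 1 (Stationary problem with a stabilizing Riccati solution).** *Let $Q$ and $R$ be arbitrary symmetric matrices. Suppose a symmetric $P$ satisfies $R+B^\top PB\succ0$ and $P_+=P$, and that $A+BK$ is Schur. Let $G$ solve $G_+=G$, and define $\mu^\diamond$ by (11). Then the conclusion of Theorem 2(ii) holds.*

Part (i) can fail under these weaker hypotheses, as the next section shows.

## 6. Example

Consider the scalar system $X_{k+1}=AX_k+U_k+W_k$ with $R=1$, where $W_k$ takes the values $0$ and $2$ with equal probability. Then $m=1$ and $\|W\|^2=2$. By binary expansion, $\sum_{j\ge0}2^{-j}W_j$ is uniform on $[0,4]$.

First let $A=3/2$ and $Q=1/2$, so that Assumption 1 holds. Equations (4) and (5) give

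$$
P=G=2,\quad M=3,\quad K=-1,\quad F=-\tfrac43,\quad\tilde A=\tfrac12,\quad\Delta S=-\tfrac43,\quad\gamma=\tfrac83 .
$$

By (11), both $\bar X$ and $\bar U=-\bar X-\frac43$ are uniform on $[-\frac83,\frac43]$, with second moment $\frac{16}9$. Direct evaluation gives $\ell(\bar X,\bar U)=\frac32\cdot\frac{16}9=\frac83$, in agreement with Theorem 2.

Now let $A=2$ and $Q=0$, so that detectability fails. Proposition 1 applies with $P=G=3$ and $K=F=-\frac32$. The SOP has a unique optimal law, its state marginal is uniform on $[-3,1]$, and $\gamma=3$. However, the input $U\equiv0$ has zero cost on every horizon, so the feedback (7) is not overtakingly optimal.

Moreover, along $U\equiv0$ a dissipation inequality

$$
\lambda_{k+1}(X_{k+1})-\lambda_k(X_k)\le\ell(X_k,U_k)-\gamma
$$

would force $\lambda_N(X_N)\le\lambda_0(X_0)-3N$. Hence no storage function that is uniformly bounded below exists for this problem, although the proof via (12) still applies.

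## 7. Conclusions

We have reproved the stationary and finite-horizon theorems of Ou et al. (2023), under their hypotheses, from the identity (6). Summing the identity solves the finite-horizon problem. Its first-order part, together with detectability, gives the infinite-horizon excess cost. Evaluating it at a stationary pair gives the minimum stationary cost and forces the optimal feedback, whose unique stationary law is that of a geometric series. The truncation error bounds of Ou et al. are separate results and have not been treated here.
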